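# Direct links from tree-based importances: characterisation in sparse networks with hidden confounding

Claude

*Autonomous unpublished manuscript*

> **Overview.** GENIE3 infers a network from a matrix of tree-based importances, in which direct and indirect links are mixed. We show that, for totally randomised trees in asymptotic conditions, this matrix suffices to separate them. On almost every sparse network, a threshold and a comparison within triangles remove every indirect link, except at an arbitrarily small fraction of the variables. When the interactions are pairwise, they return the network itself, with the same exception. The result holds simultaneously for all interactions of bounded order and strength, including interactions chosen after seeing the network. It requires no decay of correlations. It also tolerates a hidden confounder whose information content is a small constant times the number of variables.

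## 1 Motivation

GENIE3 (Huynh-Thu et al., 2010) predicts each variable from all the others with a forest. It then uses the Mean Decrease of Impurity (MDI) of each input as the score of a link. Sutera (2019, Chapter 8) points out that an indirect link can outscore a direct one, and closes his thesis by asking how far indirect links can be eliminated from the inferred network.

Two difficulties stand in the way. First, strong interactions can make distant variables strongly dependent, even in a network without short cycles. Second, an unobserved cell type or level of global activity can make every pair of variables dependent.

Our contribution is two-fold. We first show that the matrix of importances is insensitive to hidden variables of low information, whatever the distribution (Theorem 2). We then use this fact to show that the matrix identifies the direct links of a typical sparse network (Theorem 1).

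Both results rest on the identity stating that importances sum to a mutual information. This identity leaves room for only linearly many strongly dependent pairs at a typical tree node. A random wiring is so unlikely to join these particular pairs that a union bound over all interactions becomes possible.

## 2 The matrix of importances

**Setting of this paper:** $K=1$, multiway splits, Shannon impurity, $N_T\to\infty$, and $N\to\infty$ except in Section 6.

**Notational conventions.** The variables $V=\{X_1,\dots,X_p\}$ take values in an alphabet of size $a$ and are identified with their indices. Logarithms are natural. We write $I(i;j|B)$ for $I(X_i;X_j|X_B)$, which is zero if $i$ or $j$ belongs to $B$. The random set $B_t$ contains each index independently with probability $t$.

For a target $Y$ and $n$ inputs, Louppe et al. (2013, Theorems 1 and 2) show that

$$Imp(X_j)=\sum_{k=0}^{n-1}\frac{1}{C_n^k\,(n-k)}\sum_{|B|=k}I(X_j;Y|X_B),$$

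where $B$ ranges over subsets of the other inputs. They also show that these importances sum to the mutual information between the inputs and $Y$. They are Shapley values (Sutera et al., 2021).

The weight in this formula equals $\int_0^1t^k(1-t)^{n-1-k}dt$. We allow each tree to be grown on a random subspace that contains each input with probability $\eta\in(0,1]$, so that $\eta=1$ is the usual forest. The importance of $X_j$ for the target $X_i$ is then

$$W_{ij}=\int_0^\eta w_{ij}(t)\,dt,\qquad w_{ij}(t)=\mathbb E\,I(i;j\,|\,B_t\setminus\{i,j\}).\tag{1}$$

The matrix $W$ is symmetric, and it obeys the *sum rule*

$$\sum_{j\ne i}\int_0^1w_{ij}(t)\,dt\le\log a.\tag{2}$$

## 3 Direct interaction

**Definition 1.** A *$(D,q)$-wiring* is a random collection $\Gamma$ of subsets of $\{1,\dots,p\}$, each of size at least two, included independently of one another. For $i\neq j$, the expected number $q_{ij}$ of sets containing both $i$ and $j$ must satisfy $q_{ij}\le q$ and $\sum_{j\ne i}q_{ij}\le D$.

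Sparse Erdős–Rényi graphs, block models and their hypergraph versions have $q=O(1/p)$. Spatial networks also qualify. For example, each site of a lattice may connect with probability $q$ to each of about $D/q$ nearby sites.

**Definition 2.** A *$(d,\alpha,\beta)$-model on $\Gamma$* consists of a subcollection $\mathcal F\subseteq\Gamma$ of *factors* and a joint law of $V$ and a hidden variable $U$, with the following properties.

1. Each factor contains at most $d$ variables, and each variable belongs to at most $d$ factors.
2. For every value $u$ of $U$,
$$P(x|u)\propto\prod_i\psi_i^u(x_i)\prod_{f\in\mathcal F}\psi_f^u(x_f),$$
where all potentials take values in $[e^{-\beta},e^\beta]$.
3. If $i$ and $j$ share a factor, then $I(X_i;X_j\,|\,V\setminus\{X_i,X_j\},U)\ge\alpha$.

Two variables that share a factor form a *direct link*.

Direct links are exactly the pairs in which each variable is strongly relevant to the other, given $U$. The hidden variable may change every potential. In a Bayesian network, a factor is a variable together with its parents, and the direct links form the moral graph.

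**Definition 3.** Given a symmetric matrix $M$ and $\tau>0$, the *triangle filter* keeps the pair $\{i,j\}$ if $M_{ij}\ge\tau$ and no third variable $k$ has $\min(M_{ik},M_{jk})>M_{ij}$.

**Theorem 1.** *Fix $a,d\ge2$, $D\ge1$, $\alpha,\beta>0$, $\eta\in(0,1]$, and*

$$0<\tau\le\tau_0:=\frac{\alpha\,\eta^{2d^2+1}}{4d^2+2}.$$

*For every $\varepsilon>0$ there is $\kappa>0$, independent of $p$, such that every $(D,\kappa)$-wiring $\Gamma$ has the following property with probability at least $1-2e^{-p}$.*

*Take any $(d,\alpha,\beta)$-model on $\Gamma$ with $I(U;V)\le\kappa p$. Apply the triangle filter to $W$, or to any symmetric matrix $M$ whose entries are within $\kappa$ of those of $W$. Then, for all but $\varepsilon p$ variables $i$:*

*(a) every kept pair containing $i$ is a direct link;*

*(b) every factor containing $i$ is connected by the kept pairs that lie inside it.*

*In particular, if all factors are pairs, the neighbourhoods of these variables are recovered exactly.*

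The model is chosen after $\Gamma$ is drawn, and $\beta$ may be any constant. Frustrated interactions, noisy XOR structures and distributions with many modes are all covered. For higher-order factors, no rule based on $W$ can always recover every direct link (Proposition 7).

**Related works.** The triangle filter is that of ARACNE (Margolin et al., 2006), which applies it to marginal mutual information. These authors prove exactness on trees, or under the assumption that shortest paths dominate the dependences. The spanning tree argument in Section 5.3 is also theirs. Marginal information fails in our setting. If the variables are identically distributed noisy copies of one hidden bit, all its entries are equal and do not shrink with $p$, whereas (2) gives $W_{ij}\le\log a/(p-1)$. Ma and Tourani (2020) and Zheng and Raskutti (2026) explain why ranking the Shapley values of a single target does not isolate its Markov boundary.

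Analyses of structure learning on locally tree-like graphs typically assume that long paths carry little dependence (Anandkumar et al., 2012; Wu et al., 2013). Here such a property is derived. Without hidden variables, dedicated algorithms recover arbitrary bounded-degree networks from few samples (Bresler, 2015; Hamilton et al., 2017; Klivans and Meka, 2017). Theorem 1 does not compete with them in sample size. It concerns what the importance matrix itself contains, for which we know of no earlier recovery theorem on networks with cycles.

Conditioning on random variables to destroy correlations is the pinning method of Montanari (2008) and Raghavendra and Tan (2012). The closest probabilistic result is due to Coja-Oghlan and Perkins (2019). They show that pinning makes the local laws of a random factor graph resemble those of a tree. They pin far fewer variables than we do, but their graph is exchangeable and its interactions are drawn independently of the wiring. Section 5 obtains the local tree structure for all interactions at once, without exchangeability.

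## 4 With a hidden context

Many observed variables can stand in for a shared confounder, an idea used for instance by Wang and Blei (2019). The following theorem shows that totally randomised trees exploit it automatically.

For a random variable $Z$, let $W^Z$ be defined by (1) with $Z$ added to every conditioning. It is the average over $z$ of the importance matrices of the laws $P(\cdot|z)$.

**Theorem 2.** *For every joint distribution of $V$ and $Z$,*

$$\frac1p\sum_i\max_{j\neq i}|W_{ij}-W_{ij}^Z|\le3\sqrt{\frac{I(Z;V)\log a}{p}}.$$

*Proof.* Let $\omega_i=\int_0^1\mathbb E\,I(X_i;Z|X_{B_t\setminus\{i\}})\,dt$ be the importance of $X_i$ for the target $Z$. The chain rule in a uniformly random order gives $\sum_i\omega_i=I(Z;V)$.

Put $S=B_t\setminus\{i,j\}$. Expanding $I(X_i;X_j,Z|X_S)$ in two ways gives

$$I(i;j|S)-I(i;j|S,Z)=I(i;Z|S)-I(i;Z|S,j).$$

The integrand of $\omega_i$ equals $(1-t)\,\mathbb E I(i;Z|S)+t\,\mathbb E I(i;Z|S,j)$. For $t\in[\gamma,1-\gamma]$, the expectation of the displayed difference is therefore at most $1/\gamma$ times this integrand in absolute value. For other $t$ it is at most $\log a$. Thus, for every $j$ and every $\gamma>0$,

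$$|W_{ij}-W^Z_{ij}|\le\omega_i/\gamma+2\gamma\log a.$$

Optimising over $\gamma$ gives at most $3\sqrt{\omega_i\log a}$. The Cauchy–Schwarz inequality concludes the proof. ∎

Theorem 2 also lets us discretise the potentials. Rounding them directly could change the distribution completely, because the errors accumulate over all factors. We instead treat the rounding as a hidden variable, in the manner of the auxiliary variables of Edwards and Sokal (1988).

**Lemma 3.** *For every $\rho>0$ there is a finite set $\Psi\subset[e^{-\beta},e^\beta]$ with the following property. In every $(d,\alpha,\beta)$-model, $U$ can be extended to a variable $Z$ such that*

$$I(Z;V)\le I(U;V)+(d+1)\rho^2p,$$

*and each law $P(\cdot|z)$ factorises over $\mathcal F$ with potentials taking values in $\Psi$.*

*Proof.* Let $\Psi$ contain both ends of the interval, with consecutive ratios at most $1+\rho$. Below, $f$ ranges over the factors and the single variables, which number at most $(d+1)p$.

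Round each entry of $\psi_f^u$ at random to one of its two neighbours in $\Psi$, preserving its mean. Let $\pi_f^u$ be the law of the rounded table. Given $U=u$ and $V=x$, draw the tables $\tilde\psi_f$ independently with probabilities

$$\pi_f^u(\tilde\psi_f)\,\frac{\tilde\psi_f(x_f)}{\psi_f^u(x_f)}.$$

These probabilities sum to one. Let $Z$ consist of $U$ and the drawn tables. Bayes' rule gives $P(x|z)\propto\prod_f\tilde\psi_f(x_f)$.

The displayed ratio is within $\rho$ of one, so the displayed law is at Kullback–Leibler divergence at most $\rho^2$ from $\pi_f^u$. The expected sum of these divergences bounds $I(Z;V|U)$. ∎

## 5 Theoretical analysis

A *plain model* satisfies conditions 1 and 2 of Definition 2 and has no hidden variable. Distances between variables are measured in the graph of direct links. Paths and cycles are taken in the bipartite graph that joins each factor to its variables.

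Fix an integer $R\ge1$. A ball of radius $R$ contains at most $n=d^{2R}$ variables. A path or cycle is *short* if it contains at most $2R+1$ factors. A variable $i$ is *regular* if the vertices within $2R+1$ steps of $i$ in the bipartite graph induce a tree. Otherwise these vertices contain a short cycle.

**Definition 4.** A set $B$ *bridges* two distinct variables $j,k\notin B$ if they are the ends of a short path in which every factor has at most one variable outside $B$. We put

$$\theta_i=\int_0^1\mathbb E\sum_{\{j,k\}}I(j;k|B_t)\,dt,$$

where the sum is over the pairs within distance $R$ of $i$ that are bridged by $B_t$.

On a tree, bridged variables are conditionally independent. For regular $i$, the quantity $\theta_i$ therefore measures dependence that travels around long cycles.

### 5.1 Random wirings

**Lemma 4.** *Fix $a,d,D,R$, a finite set $\Psi$ and $\xi>0$. If $q$ is small enough, a $(D,q)$-wiring has the following property with probability at least $1-2e^{-p}$. Every plain model on it with potentials in $\Psi$ has at most $\xi p$ irregular variables and satisfies $\sum_i\theta_i\le\xi p$.*

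*Proof.* Choose $m=m(d,R)$ that bounds, in any model, each of the following:

- the number of short paths or cycles through a variable;
- the number of short paths or cycles that share a factor with a given one;
- the number of variables within distance $R$ of a short cycle.

Let $\delta>0$ be small and put $s=\lceil\delta p/m\rceil$. From more than $\delta p$ short paths or cycles, greedy selection gives $s$ that share no factor.

Consider a fixed family of possible paths or cycles, of which $\Gamma$ contains $\lambda$ in expectation. By independence, $\Gamma$ contains $s$ factor-disjoint members with probability at most $\lambda^s/s!$ (Erdős and Tetali, 1990). If $\lambda\le C_1qp$ and $q$ is small, this is at most

$$(eC_1mq/\delta)^{\delta p/m}.\tag{3}$$

For any prescribed $C_1$ and $C_2$, (3) is below $e^{-C_2p}$ once $q$ is small enough.

Let $Q=(q_{ij})$, with zero diagonal. The expected number of paths with $\ell$ factors between two given variables is at most $(Q^\ell)_{jk}\le qD^{\ell-1}$. The same bound holds for cycles with $\ell$ factors through a given variable.

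*Cycles.* By (3), except with probability $e^{-p}$, no model on $\Gamma$ has more than $\delta p$ short cycles. No model then has more than $m\delta p$ irregular variables.

*Counting conditional laws.* Fix $B$. Let $\Gamma_B$ consist of the members of $\Gamma$ with at least two variables outside $B$. In a plain model with potentials in $\Psi$, the law of the remaining variables given $X_B=x_B$ is specified by:

- a subcollection of $\Gamma_B$, with a $\Psi$-valued table on $f\setminus B$ for each member $f$;
- a product of at most $d+1$ vectors of $\Psi^a$ for each remaining variable.

Given $\Gamma_B$, all these laws belong to a list of at most $L^{p+|\Gamma_B|}$ laws, where $L$ depends only on $a,d,\Psi$. The list does not depend on $\Gamma\setminus\Gamma_B$.

For a law $\nu$ in the list, let $H(\nu)$ be the set of pairs whose mutual information under $\nu$ exceeds $\delta$. Call $(B,\nu)$ *exceptional* if $|H(\nu)|\le p/\delta^2$ and $\Gamma\setminus\Gamma_B$ contains $s$ factor-disjoint short paths, each joining a pair of $H(\nu)$.

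Given $\Gamma_B$, the probability that $(B,\nu)$ is exceptional is bounded by (3), with $C_1=(2R+1)D^{2R}/\delta^2$. Since $\mathbb E|\Gamma|\le Dp$, the expected number of pairs $(B,\nu)$ is at most

$$2^pL^p\,\mathbb E L^{|\Gamma|}\le(2Le^{LD})^p.$$

Hence, for small $q$, there is no exceptional pair except with probability $e^{-p}$.

*Using the sum rule.* Suppose that there is no exceptional pair, and take any plain model with potentials in $\Psi$. Let $H$ be the set associated with the conditional law given $X_B=x_B$. A bridging path uses only factors outside $\Gamma_B$. So either $|H|>p/\delta^2$, or at most $\delta p$ bridged pairs belong to $H$. There are at most $mp$ bridged pairs, and therefore

$$\sum_{\text{bridged}}I(X_j;X_k|X_B=x_B)\le\delta mp+\delta p\log a+mp\log a\cdot\mathbb 1(|H|>p/\delta^2).$$

Draw $t$ uniformly, then $B=B_t$, then $x_B$ from the model. By (2), $\mathbb E|H|\le p\log a/\delta$. Markov's inequality bounds the expectation of the indicator by $\delta\log a$. Each pair contributes to at most $n$ of the $\theta_i$, so

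$$\sum_i\theta_i\le n\delta p\,(m+\log a+m\log^2a).$$

It remains to choose $\delta$ small enough. ∎

### 5.2 Importances around a regular variable

In this section, $o(1)$ denotes a quantity bounded by a function of $\theta_i$ that tends to zero with $\theta_i$. This function and the constants $C$ depend only on $a,d,\beta,R$. Put

$$c=a^{-d}e^{-6\beta d(d+1)},$$

which does not depend on $R$.

**Proposition 5.** *Let $i$ be a regular variable of a plain model.*

*(a) If $j$ is within distance $R$ of $i$, and the variable $k$ lies strictly between them on the shortest path, then $W_{ij}\le(1-c)W_{ik}+o(1)$.*

*(b) If $j$ is at distance more than $R$ from $i$, then $W_{ij}\le\frac{4\log a}{c}R^{-1/(d+1)}+o(1)$.*

*Proof.* **Step 1: approximation by a law on a tree.** Fix $1\le r\le R$. Let $\Lambda$ and $\Sigma$ be the variables at distance less than $r$ and exactly $r$ from $i$. Each variable of $\Sigma$ belongs to exactly one factor that meets $\Lambda$. These factors partition $\Sigma$ into *groups* $G$ of size less than $d$.

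For $A$ disjoint from $\Lambda\cup\Sigma$, the law of $(X_\Lambda,X_\Sigma)$ given $X_A=x_A$ has the form

$$\mu(x_\Lambda,x_\Sigma)\propto F(x_\Lambda,x_\Sigma)\,g(x_\Sigma).$$

Here $F$ is the product of all potentials involving a variable of $\Lambda$, and does not depend on $A$ or $x_A$. Changing one coordinate changes $\log g$ by at most $2\beta(d+1)$.

Call a *tree law* any law proportional to

$$F\exp\Big(\sum_Gh_G(x_G)\Big),\qquad|h_G|\le2\beta d(d+1).$$

Under a tree law, the groups are independent given $X_\Lambda$, and each configuration of a group has conditional probability at least $c$. Under a tree law, and also under $\mu$, each value of a single variable has probability at least $c$ given the others. Every configuration therefore has probability at least $c^n$.

Fix a configuration $y$ of $\Sigma$. Let $\tilde\mu$ be the tree law with

$$h_G(x_G)=\log g(x_G,y_{\Sigma\setminus G})-\log g(y).$$

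Telescoping one coordinate at a time shows that $\log g(x_\Sigma)-\log g(y)-\sum_Gh_G(x_G)$ is a sum of at most $n^2$ mixed second differences of $\log g$. Each is taken in two variables $v,v'$ from different groups.

No potential in $F$ involves both $v$ and $v'$. Each such difference is therefore a log cross-ratio of the law of $(X_v,X_{v'})$ under $\mu$, given the rest of $\Lambda\cup\Sigma$. Log cross-ratios vanish for product laws. Pinsker's inequality and the lower bound $c^n$ give

$$\|\mu-\tilde\mu\|_1\le C\sum_{v,v'}\sqrt{I_\mu\big(v;v'\,|\,(\Lambda\cup\Sigma)\setminus\{v,v'\}\big)},\tag{4}$$

where the sum is over pairs from different groups.

**Step 2: averaging.** Take $A=B_t\setminus(\Lambda\cup\Sigma)$ and draw $x_A$ from the model. The expectation of an information term in (4) is that of $I(v;v'|B_t)$, conditioned on the event that $B_t$ contains all of $\Lambda\cup\Sigma$ except $v$ and $v'$.

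On this event, $B_t$ bridges $v$ and $v'$. For $t\in[\gamma,1-\gamma]$, the event has probability at least $\gamma^n$. The integral over $t$ of the expected information term is thus at most $\gamma^{-n}\theta_i+2\gamma\log a$, for every $\gamma>0$. By Jensen's inequality,

$$\int_0^1\mathbb E\|\mu-\tilde\mu\|_1\,dt=o(1).\tag{5}$$

Adding a fixed variable $j\notin\Lambda\cup\Sigma$ to $A$, or removing it from $A$, costs one more factor $\gamma^{-1}$. So (5) also holds in these two cases, uniformly in $j$.

**Step 3: proof of (a).** Take $r=R$. Under a tree law conditioned on any variables other than $i,j,k$, the sequence $X_i,X_k,X_j$ is a Markov chain. The transition probabilities from $X_k$ to $X_j$ are at least $c$. This channel can thus be simulated by ignoring its input with probability $c$, so the information between $X_i$ and $X_j$ is at most $1-c$ times that between $X_i$ and $X_k$.

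Conditional informations are Lipschitz functions of laws whose probabilities are at least $c^n$. With $S=B_t\setminus\{i,j,k\}$, (5) therefore gives

$$\begin{aligned}W_{ij}&=\int_0^\eta\mathbb E\big[(1-t)I(i;j|S)+t\,I(i;j|S,k)\big]dt\\&\le(1-c)\int_0^\eta(1-t)\,\mathbb E I(i;k|S)\,dt+o(1)\\&\le(1-c)W_{ik}+o(1).\end{aligned}$$

**Step 4: information must cross each sphere.** We prove an analogue of the inequality of Simon (1980). Let $j$ be at distance more than $R$, fix $r\le R$, and put $S=B_t\setminus\{i,j\}$.

Apply Step 1 with $A=S\setminus(\Lambda\cup\Sigma)$, and again with $A\cup\{j\}$. Condition the two resulting tree laws on the values of the variables in $S\cap(\Lambda\cup\Sigma)$. Call the results $\nu_0$ and $\nu_1$.

Then $\nu_1\propto\nu_0e^\varphi$, where $\varphi=\sum_G\varphi_G(x_{G\setminus S})$. Centre each $\varphi_G$ so that its values sum to zero. Every $\nu_\lambda\propto\nu_0e^{\lambda\varphi}$ with $0\le\lambda\le1$ is a conditioned tree law. Put $J=\mathrm{KL}(\nu_1\|\nu_0)+\mathrm{KL}(\nu_0\|\nu_1)$. Bounding variances below by conditional variances given $X_\Lambda$, we obtain

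$$J=\mathbb E_{\nu_1}\varphi-\mathbb E_{\nu_0}\varphi=\int_0^1\mathrm{Var}_{\nu_\lambda}(\varphi)\,d\lambda\ge c\sum_G\|\varphi_G\|_2^2.$$

Write $\nu^G$ for the marginal on $G\setminus S$, and $\nu^i$ for the marginal of $X_i$. We also have $J=\sum_G\langle\varphi_G,\nu_1^G-\nu_0^G\rangle$. The Cauchy–Schwarz and Pinsker inequalities now give

$$\mathrm{KL}(\nu_1^i\|\nu_0^i)\le J\le\frac1c\sum_G\|\nu_1^G-\nu_0^G\|_2^2\le\frac2c\sum_G\mathrm{KL}(\nu_1^G\|\nu_0^G).$$

Replacing the tree laws by the true laws changes the two outer expressions by at most $C$ times the two errors in (4). Averaging over $(X_S,X_j)$ yields

$$I(i;j|S)\le\frac2c\sum_GI(G;j|S)+\mathrm{err},\qquad\int_0^1\mathbb E\,\mathrm{err}\,dt=o(1),\tag{6}$$

where $\mathrm{err}\ge0$.

**Step 5: proof of (b).** Order each group. The chain rule gives $I(G;j|S)=\sum_{v\in G}I(v;j|S\cup G_{<v})$.

The expectation of the term for $v$ is at most that of $I(v;j|B_t\setminus\{v,j\})$, conditioned on $i\notin B_t$ and $G_{<v}\subseteq B_t$. For $t\in[\gamma,1-\gamma]$, this is at most $\gamma^{-d}w_{jv}(t)$.

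Average (6) over $r=1,\dots,R$. The spheres are disjoint, so the sum rule for the target $X_j$ gives

$$W_{ij}\le2\gamma\log a+\frac{2\log a}{c\gamma^dR}+o(1).$$

Take $\gamma=R^{-1/(d+1)}$. ∎

### 5.3 Proof of Theorem 1

Choose $R$ such that $\frac{4\log a}{c}R^{-1/(d+1)}\le\tau/2$. Let $\xi,\rho>0$ be small, take $\Psi$ from Lemma 3, and take $\kappa$ small enough for Lemma 4 to apply. Suppose that $\Gamma$ has the property stated in Lemma 4. Consider any model and matrix $M$ as in the theorem, and let $Z$ be given by Lemma 3.

**Direct links are large.** Let $\{i,j\}$ be a direct link. With probability at least $t^{2d^2}$, the set $B_t$ contains all other neighbours of $i$ and $j$. On this event, the Markov property gives

$$I(i;j|B_t\setminus\{i,j\},U)=I(X_i;X_j|V\setminus\{X_i,X_j\},U)\ge\alpha.$$

Hence $W^U_{ij}\ge2\tau_0$.

**Most rows have a small error.** Let $\chi(\theta_i)\le\log a$ be a nondecreasing bound on the $o(1)$ terms of Proposition 5, tending to zero with $\theta_i$. Each $P(\cdot|z)$ is a plain model with potentials in $\Psi$, and has its own values $\theta_i(z)$. Put

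$$\Delta_i=\mathbb E\,\chi(\theta_i(Z))+2\max_j|M_{ij}-W^Z_{ij}|+\max_j|M_{ij}-W^U_{ij}|.$$

Lemma 4, Markov's inequality and Theorem 2 give

$$\frac1p\sum_i\Delta_i\le\chi(\sqrt\xi)+\sqrt\xi\log a+3\kappa+9\sqrt{(\kappa+(d+1)\rho^2)\log a}.$$

Call $i$ *good* if it is regular and $\Delta_i<c\tau/2$. The function $\chi$ does not depend on $\Psi$. We can therefore choose $\xi$ and $\rho$, and then $\kappa$, so that at most $\varepsilon p/n$ variables are not good.

The inequalities of Proposition 5 are linear in the matrix, so they can be averaged over $Z$. For good $i$ we obtain:

1. $M_{ij}<\tau$ if $j$ is at distance more than $R$.
2. $M_{ij}\ge\tau$ if $\{i,j\}$ is a direct link.
3. If $M_{ij}\ge\tau$, and $k$ lies strictly between $i$ and $j$ on the shortest path, then $M_{ik}>M_{ij}$.

The third property follows from $M_{ij}<(1-c)M_{ik}+c\tau/2$.

For all but $\varepsilon p$ variables $i$, every variable within distance $R$ of $i$ is good. Fix such an $i$.

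**Proof of (a).** Suppose that $M_{ij}\ge\tau$ and that $\{i,j\}$ is not a direct link. By property 1, $j$ is within distance $R$, and is therefore good. Some variable $k$ lies strictly between $i$ and $j$. Property 3 in rows $i$ and $j$ gives $\min(M_{ik},M_{jk})>M_{ij}$, so the pair is removed.

**Proof of (b).** Let $f$ be a factor containing $i$. Take a maximum spanning tree of the complete graph on $f$, with weights $M$, and let $\{j,l\}$ be one of its edges. By property 2, $M_{jl}\ge\tau$. Suppose that some $k$ has $\min(M_{jk},M_{lk})>M_{jl}$.

By property 1, $k$ is within distance $R$ of both $j$ and $l$. Both shortest paths to $k$ then lie in the tree around $j$. Let $v$ be the variable of $f$ through which $k$ is reached from $f$ in this tree, with $v=k$ if $k\in f$.

If $v\ne j$, property 3 gives $M_{jv}\ge M_{jk}>M_{jl}$, which rules out $v=l$. Likewise, if $v\ne l$, then $M_{lv}>M_{jl}$, which rules out $v=j$. Thus $\{j,l\}$ is the strictly lightest side of a triangle inside $f$. This is impossible for an edge of a maximum spanning tree, so the whole tree is kept. ∎

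## 6 In non-asymptotic conditions

An infinite forest grown on $N$ independent samples produces the matrix $\widehat W$ obtained by evaluating (1) on the empirical distribution.

**Corollary 6.** *If $N\ge a^{3\eta p}$, the conclusions of Theorem 1 hold for $M=\widehat W$ with probability tending to one as $p\to\infty$.*

*Proof.* For $t\le\eta$, we have $|B_t|\le2\eta p$ except with probability $e^{-\eta p/3}$. For such a set, the empirical law of $(X_i,X_j,X_{B_t})$ has expected $\ell_1$ error at most $\sqrt{a^{2\eta p+2}/N}$, which is exponentially small in $p$.

Two laws on $k$ points at $\ell_1$ distance $\delta\le1/2$ have entropies within $\delta\log(k/\delta)$ (Cover and Thomas, 2006, Theorem 17.3.3). Hence $\mathbb E|\widehat W_{ij}-W_{ij}|$ is exponentially small. A union bound over the entries concludes the proof. ∎

Since $\eta$ is arbitrary, the exponential rate can be made as small as desired. The deepest levels of the trees, which test strong relevance directly, are not needed.

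## 7 What the matrix does not contain

**Proposition 7.** *For $\eta=1$, there are two strictly positive laws on three binary variables with the same matrix $W$, such that the direct links form a chain in one and a triangle in the other.*

*Proof.* On $\{-1,1\}^3$, take

$$P(x)=\tfrac18\big(1+u(x_1x_2+x_2x_3)+z\,x_1x_3\big),$$

with $u>0$ and both $u$ and $|z|$ small. The pairs $\{1,2\}$ and $\{2,3\}$ are direct links. The covariance of $X_1$ and $X_3$ given $X_2$ is $z-u^2$, so $\{1,3\}$ is a direct link exactly when $z\ne u^2$.

Let $\iota(u)=u^2/2+O(u^4)$ be the mutual information of two uniform signs with correlation $u$. The chain rule gives $W_{12}=W_{23}=W_{13}+\iota(u)-\iota(z)$.

Fix a small $b>0$. For $\lambda\in[-1,1]$, set $z=\lambda b^2$ and define $u$ by $\iota(u)-\iota(z)=\iota(b)-\iota(b^2)$. Then $u^2=b^2+O(b^4)$ and, uniformly as $b\to0$,

$$W_{13}=\tfrac14b^4\big(\lambda^2+(1-\lambda)^2+o(1)\big).$$

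The value $\lambda=1$ gives the chain. The entry $W_{13}$ is smaller at $\lambda=1/2$ and larger at $\lambda=-1$. By continuity, some $\lambda\in(-1,1/2)$ gives the same $W_{13}$, and hence the same matrix. For this $\lambda$ we have $z\ne u^2$. ∎

Taking $p/3$ independent copies shows that no rule based on $W$ recovers almost all links of every bounded-degree network.

Two further limits follow from Section 2. By (2), at most $\log a/\tau$ links of a variable pass the threshold, so a bound on the degrees is necessary. By symmetry, comparing $W_{ij}$ with $W_{ji}$ cannot orient a link. If each row is divided by the entropy of its target, the resulting asymmetry only compares $H(X_i)$ with $H(X_j)$.

## 8 Conclusions and future work

For totally randomised trees on typical sparse networks, the indirect links can be removed using the importance matrix alone. Neither strong interactions nor a hidden confounder of low information prevents this.

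The analysis does not cover GENIE3 as it is usually run, with $K>1$, continuous variables and a modest sample. The constant $\kappa$ given by the proof is very small, and Corollary 6 is far from a polynomial sample size. We also do not know whether the random wiring can be replaced by an arbitrary graph of large girth.

> **Take-away.** Importances sum to a bounded amount of information. This makes the importance matrix insensitive to hidden variables of low information. On a typical sparse network, it also makes the matrix behave as it would on a tree, so that its large indirect entries are each the weakest side of a triangle.
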